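# Sparse Road Networks for Routing with Time Windows and Variable Supply

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how much supply is lost in the Maximum-Profit Routing Problem with Variable Supply (MPRP-VS) when vehicles must use a sparse road network chosen from the locations of the $n$ sites alone. Vehicles may wait and may pass through sites without loading, and the depot is joined to every site.

We show that every metric has a network with $n^{1+o(1)}$ edges on which $n^{1/2+o(1)}$ vehicles can reproduce any route, visiting each site at exactly its original time. One of them therefore collects an $n^{-1/2-o(1)}$ fraction of the route's supply. In Euclidean space of fixed dimension, $M$ edges and $O(n/\sqrt M)$ vehicles suffice whenever $n^{1+\delta}\le M\le n^2$ for a fixed $\delta>0$.

Planar instances with horizon $O(n^4)$ show that the first bound is tight up to $n^{o(1)}$ and the second up to a constant. The bounds are existential and concern collected supply. Preserving any positive fraction of net profit can require $\Omega(n^2)$ edges.

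## 1 Introduction

We work with MPRP-VS, introduced by Armaselu [1]. The input has a depot $D$, a set $S$ of $n$ sites, and $m$ unit-speed vehicles of capacity $Q$. Site $i$ has an integer time window $[e_i,l_i]\subseteq[0,T]$ and a production rate $\rho_i$. It can be served once, at a time $t$ in its window, and then yields the quantity $\rho_i(t-e_i)$. The *reward* of a route is the quantity it collects. Its *profit* is its reward minus its length.

The algorithm in [1] starts from a well-separated pair decomposition, which depends only on the coordinates of the sites. Its analysis uses the associated spanner to bound the growth of the tour lengths. It notes that longer tours may miss time windows, and argues that the reward nevertheless falls by little more than the stretch [1, Lemma 4 and Section 4.4].

This step suggests a question. *If the vehicles must use a network with $M$ edges, fixed before the windows and rates are known, what fraction of the reward can the best network guarantee?*

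Small stretch does not settle the question, because an arbitrarily small detour can cause a missed window. We show that the worst-case loss for networks of near-linear size is $n^{1/2\pm o(1)}$, both in the plane and in arbitrary metrics. No result of [1] is used in the proofs.

### 1.1 Related work

Armaselu and Daescu [2] studied the version with constant supply. For reward maximization with time windows, Bansal et al. [3] gave an $O(\log^2 n)$-approximation, recently improved to $O(\sqrt{\log n/\log\log n})$ [4]. These algorithms may use every edge of the metric.

Coppersmith and Elkin [5] studied subgraphs that preserve the exact distances of prescribed pairs; see [6] for recent progress. Like ours, their lower bounds include one based on lines containing many grid points. Bollobás, Coppersmith and Elkin [7] showed that $O(n^2/L)$ edges preserve all distances of at least $L$ in an unweighted graph.

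Kogan and Parter [8] introduced missing spanners, which contain all but a few edges of some nearly shortest path between each pair of vertices. In our problem the route is arbitrary, and its own sites must be served on time.

Casteigts, Peters and Schoeters [9] studied temporal spanners. There the times are attached to edges and are known when the subgraph is chosen.

We know of no earlier work on our question. The immediate upper bound comes from dividing the sites into $L$ cliques, which loses a factor $L=O(n^2/M)$. For near-linear $M$, this is hardly better than serving one site.

### 1.2 Challenges

First, the network must handle exponentially many routes. A random graph is likely to contain a shortcut for one given route, but a route chosen afterwards can avoid that shortcut.

Second, no error in the travel times is allowed, and distances may range over arbitrarily many scales.

Third, straight routes alone already lead to incidence geometry. Our Euclidean bound implies the Szemerédi–Trotter bound in most of its range, and it must also hold for routes that are not straight.

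### 1.3 Our contributions

We associate with a network $G$ a number $w(G)$, its *width*. Every route can be split among $w(G)$ vehicles on $G$ without changing any visit time, so the reward drops by at most a factor $w(G)$. We prove the following.

* For fixed $d\ge2$ and $\delta>0$, and $n^{1+\delta}\le M\le n^2$, any $n$ sites in $\mathbb R^d$ have a network with at most $M$ edges and width $O(n/\sqrt M)$ (Theorem 7).
* Any $n$ sites in any metric have a network with $n^{1+o(1)}$ edges and width $n^{1/2+o(1)}$ (Theorem 11 and Corollary 12).
* For $n\le M\le n^2/64$, there are planar sites on which every network with $M$ edges loses a factor $\Omega(n/\sqrt M)$ of the reward. This holds with one vehicle, equal rates, windows of length 2, and $T=O(n^4)$ (Lemma 6).

The upper bounds hold for every $T$. The lower bound lets $T$ grow with $n$, whereas [1] regards $T$ as a constant. We claim no running time for constructing the networks.

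Section 2 defines the width. Section 3 treats Euclidean space, and Section 4 treats general metrics. Section 5 lists open problems.

## 2 Preliminaries

The sites are distinct points of a metric space, and $|pq|$ denotes distance. A *network* is a graph $G$ on $S$ in which the edge $pq$ has length $|pq|$. Its shortest-path distance is written $|pq|_G$.

A *$G$-route* moves along the edges of $G$ and the $n$ edges from the depot to the sites. We do not count the depot edges. Vehicles may wait, so consecutive visit times differ by at least the travel time. They may also pass through a site without serving it.

By a *sequence* we mean a sequence $B=(p_1,\dots,p_L)$ of distinct sites. Its length is $\ell(B)=\sum_{i<L}|p_ip_{i+1}|$. A *part* of $B$ is a contiguous subsequence, and $B[p,q]$ is the part with ends $p$ and $q$.

We call $B$ an *obstruction* of $G$ if
$$|pq|_G>\ell(B[p,q])\qquad\text{for all distinct }p,q\in B.$$
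The *width* $w(G)$ is the largest number of sites in an obstruction. By the triangle inequality, every subsequence of an obstruction is an obstruction. An obstruction of $G$ is also an obstruction of every subgraph that contains its sites.

**Lemma 1.** The sites of any feasible route can be divided among at most $w(G)$ feasible $G$-routes that serve each site at its original time. None of these is longer than the original route. Hence any solution with $m$ routes can be replaced by $m$ $G$-routes with at least $1/w(G)$ of its reward and no greater total length.

**Proof.** Let $B$ be the sequence of served sites. Write $p\prec q$ if $p$ precedes $q$ in $B$ and $|pq|_G\le\ell(B[p,q])$. This relation is transitive, and every antichain is an obstruction. By Dilworth's theorem, $B$ can be partitioned into at most $w(G)$ chains.

For each chain, drive from the depot to its first site, follow shortest paths of $G$ through its other sites, and return. Each leg is no longer than the portion of the original route that it replaces, so waiting restores the original visit times. Each site then yields its original quantity, and the capacity is respected. For the last claim, keep the chain of largest reward from each route. ∎

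For a sequence $B=(p_1,\dots,p_L)$, define
$$E(B)=\{z\in S:\ |p_1z|+|zp_L|\le\ell(B)\}.$$
We use two immediate facts.

**(E1)** $E(B)$ contains the sites of $B$, and $E(B')\subseteq E(B)$ for every part $B'$ of $B$.

**(E2)** If $B$ is an obstruction with at least two sites, then no $z\in E(B)$ is joined to both ends of $B$. Here a site counts as joined to itself.

## 3 Euclidean case

Fix $d\ge2$, and let $\mu=\binom d2$ be the number of coordinate planes. We build a recursive structure in the manner of a partition tree [10]. All partitions are made in coordinate planes, which keeps the exponent independent of $d$.

### 3.1 Partitioning the sites

An *ellipse* in the plane is an affine image of a closed disc, possibly a segment or a point. It *splits* a group of points if it contains some but not all of them. The next lemma is a standard consequence of Guth–Katz partitioning [11]; the perturbation follows [12].

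**Lemma 2.** There is an absolute constant $c\ge1$ with the following property. For every real $s\ge1$, any $N$ points in the plane, with repetitions allowed, can be divided into at most $cs$ groups so that each group is a singleton or has at most $N/s$ points, and each ellipse splits at most $c\sqrt s$ groups.

**Proof.** Assume $s>1$. Ellipses cut out finitely many subsets of the points. For each such subset, fix a nondegenerate ellipse that cuts it out and has none of the points on its boundary. Perturb the points so that their coordinates become algebraically independent, without changing membership in the fixed ellipses.

The polynomial partitioning theorem gives a nonzero polynomial of degree $g=O(\sqrt s)$ whose zero set $Z$ leaves at most $N/s$ points in each component of $\mathbb R^2\setminus Z$. There are $O(g^2)$ components [12, Theorem 2.6 and Lemma 6.2]. By algebraic independence, fewer than $\binom{g+2}2$ points lie on $Z$.

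Make each point on $Z$ a singleton, and group the other points by component. If a fixed ellipse splits a group, its boundary meets that group's component. By Bézout's theorem, the boundary either lies in $Z$ or meets $Z$ in at most $2g$ points. It therefore meets at most $2g+1$ components. ∎

### 3.2 Controlling detours by projections

For $a,b,z\in\mathbb R^d$, the *detour* through $z$ is $\chi_{ab}(z)=|az|+|zb|-|ab|$. For $x\ge0$, the set
$$F_{ab}(x)=\{y\in\mathbb R^d:\chi_{ab}(y)\le x\}$$
is a solid ellipsoid, possibly degenerate. Its projections onto the coordinate planes are ellipses. Put $K=16(3d)^5$.

**Lemma 3.** Suppose that, in every coordinate plane, the projection of $z$ lies in the projection of $F_{ab}(x)$. Then $\chi_{ab}(z)\le Kx$.

**Proof.** Let $f(u,v)=|u|+|v|-|u+v|$. For nonzero vectors $u,v$ with directions $\hat u,\hat v$,
$$f(u,v)=\frac{|u|\,|v|\,|\hat u-\hat v|^2}{|u|+|v|+|u+v|}.$$
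So $f(u,v)$ lies between $1/4$ and $1$ times $\min(|u|,|v|)\,|\hat u-\hat v|^2$.

Let $\Phi$ be a linear map with $\|\Phi\|,\|\Phi^{-1}\|\le\gamma$. It multiplies $\min(|u|,|v|)$ by at most $\gamma$, and the distance between the two directions by at most $2\gamma^2$. Therefore
$$f(\Phi u,\Phi v)\le16\gamma^5f(u,v).\tag{1}$$
This also holds when $u$ or $v$ is zero.

Translate so that $a=0$. If $b=0$, every coordinate of $z$ has absolute value at most $x/2$, and $\chi_{ab}(z)\le\sqrt d\,x$.

Otherwise, assume that $b_1$ is a coordinate of $b$ of largest absolute value. Write each vector as $v=(v_1/b_1)b+v'$, where $v'$ lies in the hyperplane $\Pi$ of vectors with first coordinate zero. The two summands have norms at most $\sqrt d\,|v|$ and $2\sqrt d\,|v|$.

For each $j\ge2$, some point of $F_{ab}(x)$ agrees with $z$ in coordinates $1$ and $j$. Its component in $\Pi$ then agrees with $z'$ in coordinate $j$. Among these $d-1$ points, let $y$ maximize $|y'|$. We have $y_1=z_1$ and $|z'|\le\sqrt d\,|y'|$.

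Choose an orthogonal map $O$ of $\Pi$ and $\theta\in[0,1]$ with $z'=\theta\sqrt d\,Oy'$, and define
$$\Phi_\pm v=(v_1/b_1)b\pm\sqrt d\,Ov'.$$
Both maps fix $b$. They and their inverses have norm at most $3d$. Since $\chi_{ab}(y)=f(y,b-y)$, inequality (1) gives $\chi_{ab}(\Phi_\pm y)\le Kx$. Finally, $z$ lies on the segment from $\Phi_-y$ to $\Phi_+y$, and $\chi_{ab}$ is convex. ∎

The next lemma absorbs the factor $K$ by cutting a sequence into a bounded number of parts.

**Lemma 4.** For every sequence $B$, there are $x\ge0$ and a partition of $B$ into at most $K+2$ parts such that, for each part with ends $a,b$:

(i) every site of the part lies in $F_{ab}(x)$;

(ii) every site in $F_{ab}(Kx)$ lies in $E(B)$.

**Proof.** The *excess* of a sequence is its length minus the distance between its ends. By the triangle inequality, it is at least the total excess of any family of edge-disjoint parts.

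Let $x$ be the least value for which $B$ can be partitioned into at most $K+2$ parts of excess at most $x$, and take such a partition. Then (i) holds.

Let $B=(p_1,\dots,p_L)$, and fix a part from $a$ to $b$. The total excess of $B[p_1,a]$, $B[a,b]$ and $B[b,p_L]$ is
$$\sigma=\ell(B)-|p_1a|-|ab|-|bp_L|.$$
We claim that $\sigma\ge Kx$. This is clear if $x=0$.

If $x>0$, partition $B$ greedily, extending each part as long as its excess stays below $x$. By the minimality of $x$, this produces at least $K+3$ parts. Extend each of the first $K+2$ by the next site. We obtain $K+2$ edge-disjoint parts of excess at least $x$. At most two of them have $a$ or $b$ as an interior site. Each of the others lies within $B[p_1,a]$, $B[a,b]$ or $B[b,p_L]$, which proves the claim.

For $z\in F_{ab}(Kx)$ we now have
$$|p_1z|+|zp_L|\le|p_1a|+|ab|+Kx+|bp_L|\le\ell(B).\qquad∎$$

### 3.3 Building the network

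**Lemma 5.** There is a constant $C=C(d)\ge1$ such that, for all reals $s,\Delta\ge1$ and integers $r\ge0$, any $N\le\Delta s^r$ sites in $\mathbb R^d$ have a network with at most $C^rN(\Delta+s^\mu)$ edges and width at most $(C\sqrt s)^r$.

**Proof.** Take $C=\max\{c^\mu+\mu,\ (K+2)\mu c\}$ and use induction on $r$. For $r=0$, use the complete graph, which has width 1.

For $r\ge1$, apply Lemma 2 to the projections of the sites in each coordinate plane. Call two sites equivalent if they share a group in all $\mu$ partitions. There are at most $(cs)^\mu$ classes. Choose one *hub* from each class and join it to every site. In every non-singleton group of every partition, add the network given by induction. The number of edges is at most
$$N(cs)^\mu+\mu C^{r-1}N(\Delta+s^\mu)\le C^rN(\Delta+s^\mu).$$

Let $B$ be an obstruction with at least two sites. By (E2), $E(B)$ contains no hub. Apply Lemma 4, and let $p$ be a site in a part with ends $a,b$.

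Suppose that none of the $\mu$ groups containing $p$ is split by the corresponding projection of $F_{ab}(x)$. Since $p\in F_{ab}(x)$, the hub equivalent to $p$ satisfies the hypothesis of Lemma 3. By Lemma 4(ii), this hub lies in $E(B)$, a contradiction.

Thus $B$ is covered by at most $(K+2)\mu c\sqrt s\le C\sqrt s$ split groups. A split group is not a singleton, so it contains at most $(C\sqrt s)^{r-1}$ sites of $B$ by induction. ∎

### 3.4 A matching lower bound

We use Elekes's point–line configuration [13].

**Lemma 6.** Let $n\le M\le n^2/64$. There are a depot and $n$ sites in the plane such that every network $G$ with at most $M$ edges has an obstruction with $L\ge n/(32\sqrt M)$ sites. Moreover, for each such $G$ there is a one-vehicle instance on these sites, with common rate $\rho$, windows of length 2 and $T=O(n^4)$, in which:

(i) some route has reward at least $L\rho$ and profit at least $(L-8)\rho$;

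(ii) every $G$-route has reward at most $2\rho$ and profit at most $0$.

**Proof.** Let $k=\lfloor n/(8\sqrt M)\rfloor$ and $b=\lfloor n/(2k^2)\rfloor$. Both are positive, so $k\ge n/(16\sqrt M)$ and $b\ge n/(4k^2)$. It follows that $k^2b^2\ge n^2/(16k^2)\ge4M$.

Take the grid $\{1,\dots,k\}\times\{1,\dots,2kb\}$, and complete it to $n$ points within $\{1,\dots,n\}^2$. Consider the $kb^2$ lines $y=ux+v$ with integers $1\le u\le b$ and $1\le v\le kb$. Each contains $k$ points of the grid.

An edge lies on at most one of these lines, so some line carries at most $M/(kb^2)\le k/4$ edges of $G$. Using only those edges, its $k$ grid points fall into $L\ge3k/4\ge n/(32\sqrt M)$ components. Choose one point from each component, and list them along the line as $B$. Every path of $G$ between two sites of $B$ passes through a site off the line. Hence $B$ is an obstruction.

Next we bound the cost of leaving the line. A nondegenerate triangle with vertices in $\{1,\dots,n\}^2$ has area at least $1/2$ and perimeter less than $5n$. By Heron's formula, the sum of any two sides exceeds the third by at least $4/(5n)^3$.

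Translate the points by $(n,n)$, scale them by $100n^3$, and put the depot at the origin. Let $\rho=100n^4$. Distances between sites are at most $\sqrt2\rho$, and distances from the depot lie in $[\sqrt2\rho,2\sqrt2\rho]$. Travelling between distinct $p,q\in B$, either in $G$ or through the depot, now takes more than $|pq|+3$.

Let $\tau_p$ be the arrival time at $p$ on the direct route through $B$ without waiting. Give $p$ the window $[\lfloor\tau_p\rfloor-1,\lfloor\tau_p\rfloor+1]$. Give all other sites the unreachable window $[0,2]$, and set $Q=2L\rho$.

The direct route collects between $\rho$ and $2\rho$ at each site of $B$. Its length is at most $5\sqrt2\rho<8\rho$, which proves (i).

Any two times in the windows of $p,q\in B$ differ by at most $|pq|+3$. So a $G$-route serves at most one site. If it serves one, it collects at most $2\rho$ and travels at least $2\sqrt2\rho$. This proves (ii). ∎

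If $n\le M\le(n/288)^2$, then $L\ge9$. In that case the instance has a profitable route, but the network has none.

We can now state the Euclidean result.

**Theorem 7.** Fix $d\ge2$ and $\delta>0$. For $n^{1+\delta}\le M\le n^2$, any $n$ sites in $\mathbb R^d$ have a network with at most $M$ edges and width $O(n/\sqrt M)$. This order is optimal already in the plane, both for the width and, when $T$ may be as large as $O(n^4)$, for the loss in reward.

**Proof.** Apply Lemma 5 with
$$r=\lceil2\mu/\delta\rceil,\qquad\Delta=\frac{M}{2C^rn},\qquad s=(n/\Delta)^{1/r}.$$
For sufficiently large $n$ we have $s^\mu\le n^{\delta/2}\le\Delta\le n$. The network then has at most $2C^rn\Delta=M$ edges and width at most $C^r\sqrt{n/\Delta}=O(n/\sqrt M)$. For bounded $n$, the empty network suffices.

Optimality follows from Lemma 6 when $M\le n^2/64$, and is trivial otherwise. ∎

To see the connection with incidences, let $2\le k\le n^{1/2-\delta}$. Theorem 7 gives a network with $O(n^2/k^2)$ edges and width at most $k/2$. By the component argument in Lemma 6, a line with $k'\ge k$ sites carries at least $k'/2$ edges. Hence there are $O(n^2/k^3)$ such lines, which is the Szemerédi–Trotter bound [14].

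## 4 General case

We now let $S$ be any metric space with $n\ge4$ points, where Lemma 2 is no longer available. The idea is to cover the sites by about $\sqrt n$ sample obstructions and add shortcuts for each. A much longer obstruction shares many sites with one sample. We arrange that it can then use one of that sample's shortcuts.

Fix an integer $J\ge1$, and put
$$s=n^{1/J},\qquad h=\lceil\log_2n\rceil,\qquad\alpha=128h,\qquad\beta=2(h+1)(\alpha+1).$$
The construction has four steps.

1. Decompose $S$ into at most $h+1$ subsets, each close to an ultrametric. Perform the remaining steps separately in each subset $V$.
2. Order $V$ and build a base network $G_0$ whose obstructions enter each dyadic block of the order only a few times.
3. Choose hub sets of $J$ different densities.
4. Classify the sites of obstructions by a *profile*. For each profile, choose disjoint samples and join their sites to suitable hubs.

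### 4.1 Decomposing and ordering the sites

Mendel and Naor [15, Theorem 1.1] proved that, for $\varepsilon\in(0,1)$, every $N$-point metric has a subset of at least $N^{1-\varepsilon}$ points that embeds in an ultrametric with distortion at most $128/\varepsilon$.

For $\varepsilon=1/h$ and $N\le n$, this subset contains at least half of the points. Repeated extraction partitions $S$ into at most $h+1$ subsets. Each subset $V$ has an ultrametric $U$ with
$$|pq|\le U(p,q)\le\alpha|pq|.$$
Until Section 4.4, we fix $V$ and take all sequences and all sets $E(B)$ within $V$.

Represent $U$ by a rooted binary tree with leaf set $V$. The labels of its nodes do not increase downwards, and $U(p,q)$ is the label of the lowest common ancestor of $p$ and $q$. At every node, place a child with the most leaves on the left. Number the leaves from left to right, starting at 0.

For $0\le i\le h$, a *block of level $i$* consists of the sites with numbers in $[a2^i,(a+1)2^i)$, for an integer $a$. Blocks of level 0 are singletons, and $V$ is the only nonempty block of level $h$.

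For each block of positive level whose right half is nonempty, join all its sites to the first site of its right half. Call the result $G_0$. It has at most $h|V|$ edges. Any two sites are joined to a common site that lies weakly between them in the order. This is the usual two-hop spanner of a path; see [16] for its use with orderings of metrics.

A *run* of a sequence in a set is a maximal part whose sites all belong to that set.

**Lemma 8.** An obstruction $A$ of $G_0$ has at most $\beta$ runs in any block.

**Proof.** First let $W$ be the leaf set of a subtree with root label $\lambda$. Suppose that $A$ has $r\ge2$ runs in $W$, and let $p,q$ be its first and last sites in $W$.

The part $A[p,q]$ has $2(r-1)$ steps between $W$ and its complement. Each has length at least $\lambda/\alpha$. On the other hand, $W$ is an interval of the order, so $p$ and $q$ are joined to a common site of $W$. Thus
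$$2(r-1)\lambda/\alpha\le\ell(A[p,q])<|pq|_{G_0}\le2\lambda,$$
and $r\le\alpha+1$.

A prefix of the order consists of its last leaf and one subtree for each right turn on the path from the root to that leaf. A right turn at least halves the number of leaves, so there are at most $h$ right turns. Hence $A$ has at most $(h+1)(\alpha+1)$ runs in any prefix.

A block is a difference $P\setminus P'$ of nested prefixes. Each run in the block either starts a run in $P$ or immediately follows a run in $P'$. The bound follows. ∎

### 4.2 Choosing hubs

An *ellipse of $V$* is a set $\{z\in V:|pz|+|zq|\le\theta\}$ with foci $p,q\in V$. Ellipses with the same foci are nested, so there are at most $n^3$ nonempty ellipses. We use the standard random sampling argument for hitting sets.

**Lemma 9.** For each $j\in\{0,\dots,J-1\}$, there is a set $H_j\subseteq V$ that meets every ellipse with at least $s^j$ sites, and contains at most $30s\ln n$ sites of every ellipse with at most $s^{j+1}$ sites.

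**Proof.** Sample each site independently with probability $\min\{1,5s^{-j}\ln n\}$. An ellipse of the first kind is missed with probability at most $n^{-5}$.

An ellipse of the second kind has at most $5s\ln n$ sampled sites in expectation. By the Chernoff bound, it has $30s\ln n$ or more with probability at most $2^{-30s\ln n}\le n^{-5}$. The total failure probability is at most $2n^{-2}<1$. ∎

The *rank* of a nonempty set $E\subseteq V$ is the largest integer $j\le J-1$ with $s^j\le|E|$. A set of rank $j$ has between $s^j$ and $s^{j+1}$ sites.

### 4.3 Sharing shortcuts between routes

Let $A$ be an obstruction of $G_0$, and let $p\in A$. Denote by $R_i(A,p)$ the run of $A$ through $p$ in the level-$i$ block containing $p$. The *profile of $p$ in $A$* is the function
$$\kappa(i)=\operatorname{rank}E(R_i(A,p)),\qquad0\le i\le h.$$

Since $R_i(A,p)$ is a part of $R_{i+1}(A,p)$, profiles are nondecreasing by (E1). A profile is determined by the numbers $|\{i:\kappa(i)\le j\}|$ for $0\le j\le J-2$. So there are at most $(h+2)^{J-1}$ profiles.

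Let $k=\lceil\sqrt{n(8\beta)^J}\,\rceil$. A *$\kappa$-sample* is a set $X$ of $k$ sites that all belong to one obstruction of $G_0$ and all have profile $\kappa$ in it. Fix such an obstruction $A_X$.

For each profile $\kappa$, choose a maximal family $\mathcal X_\kappa$ of pairwise disjoint $\kappa$-samples. For every $X\in\mathcal X_\kappa$, every $p\in X$ and every level $i$, join $p$ to all sites of
$$H_{\kappa(i)}\cap E(R_i(A_X,p)).\tag{2}$$
Let $G_V$ be $G_0$ together with these edges. Every obstruction of $G_V$ is an obstruction of $G_0$, so its sites have profiles.

**Lemma 10.** Let $B$ be an obstruction of $G_V$, and let $X\in\mathcal X_\kappa$. At most $(8\beta)^J$ sites of $X$ lie in $B$ and have profile $\kappa$ in $B$.

**Proof.** Let $Y$ be the set of these sites, and write $A=A_X$. Divide the levels into at most $J$ intervals on which $\kappa$ is constant. Let $[i,i']$ be one of them, and let $j$ be the value of $\kappa$ on it.

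We claim that a block of level $i'$ contains at most $4\beta$ blocks of level $i$ that meet $Y$.

Suppose not. Choose $4\beta+1$ sites of $Y$ in one level-$i'$ block and in distinct level-$i$ blocks. By Lemma 8, five of them lie in the same run $R$ of $A$ in the level-$i'$ block. By the Erdős–Szekeres theorem, three of the five occur in $B$ in the same order as in $A$, or in the reverse order. We thus obtain $p,q,p'\in Y\cap R$ such that $q$ lies between $p$ and $p'$ in both sequences.

The run $R_i(A,q)$ contains neither $p$ nor $p'$, so it is a part of $A[p,p']$. Similarly, $R_i(B,q)$ is a part of $B[p,p']$. The site $q$ has profile $\kappa$ in both sequences, so (E1) gives
$$|E(A[p,p'])|\ge s^j\qquad\text{and}\qquad|E(B[p,p'])|\ge s^j.$$
These two ellipses have the same foci, so one contains the other. By Lemma 9, the smaller one contains a hub $z\in H_j$, which therefore lies in both.

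Now $A[p,p']$ is a part of $R$, so $z\in E(R)$. We also have $R=R_{i'}(A,p)=R_{i'}(A,p')$ and $\kappa(i')=j$. By (2), both $p$ and $p'$ are joined to $z$. Since $z\in E(B[p,p'])$, this contradicts (E2) for the obstruction $B[p,p']$. The claim follows.

Finally, count the blocks that meet $Y$ while descending from level $h$ to level 0. The count starts at no more than 1. It grows by a factor of at most $4\beta$ across each interval, and by at most 2 between consecutive intervals. At level 0 it equals $|Y|$, so $|Y|\le(8\beta)^J$. ∎

### 4.4 Analysis

Let $G$ be the union of the networks $G_V$.

We first count its edges. By Lemma 9, each set in (2) has at most $30s\ln n$ sites. A site belongs to at most one chosen sample of each profile. So the number of edges is at most
$$hn+(h+2)^{J-1}(h+1)\cdot30sn\ln n.\tag{3}$$

We next bound the width. Let $B$ be an obstruction of $G_V$, and fix a profile $\kappa$. Fewer than $k$ sites with profile $\kappa$ in $B$ lie outside the samples of $\mathcal X_\kappa$. Otherwise $k$ of them would form another $\kappa$-sample, contrary to maximality.

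The family $\mathcal X_\kappa$ has at most $n/k$ members. By Lemma 10, the number of sites with profile $\kappa$ in $B$ is therefore at most
$$k+\frac nk(8\beta)^J\le3\sqrt{n(8\beta)^J}.$$
An obstruction of $G$ restricts to an obstruction of each $G_V$. Summing over subsets and profiles gives
$$w(G)\le3(h+1)(h+2)^{J-1}\sqrt{n(8\beta)^J}.\tag{4}$$

Since $h=O(\log n)$ and $\beta=O(\log^2n)$, bounds (3) and (4) prove the following.

**Theorem 11.** There is an absolute constant $C_0$ such that, for every integer $J\ge1$, any $n\ge4$ sites in any metric have a network with at most
$$n^{1+1/J}(C_0\log n)^{J+1}$$
edges and width at most
$$\sqrt n\,(C_0\log n)^{2J}.$$

For $J=\lceil\sqrt{\log n/\log\log n}\,\rceil$, the factors multiplying $n$ and $\sqrt n$ are both $2^{O(\sqrt{\log n\log\log n})}$. Lemmas 1 and 6 then give the answer for networks of near-linear size.

**Corollary 12.** Any $n$ sites in any metric have a network $G$ with $n^{1+o(1)}$ edges such that, for all windows, rates and capacities, and every feasible solution with $m$ routes:

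(i) at most $mn^{1/2+o(1)}$ $G$-routes serve the same sites at the same times;

(ii) at most $m$ $G$-routes collect at least an $n^{-1/2-o(1)}$ fraction of the reward, with no greater total length.

For networks with $n^{1+o(1)}$ edges, the exponent $1/2$ is optimal in both statements, even in the plane with $m=1$ and $T=O(n^4)$.

## 5 Conclusions and Future Work

We determined the worst-case loss of reward on a network built from the site locations alone. It is $n^{1/2\pm o(1)}$ for near-linear networks in general metrics, and $\Theta(n/\sqrt M)$ in fixed dimension $d\ge2$ when $n^{1+\delta}\le M\le n^2$. Since visit times are preserved exactly, the upper bounds also apply to constant supply and to any other nonnegative supply function.

We leave the following questions open.

**Linear size.** Do $O(n)$ edges suffice for width $O(\sqrt n)$, at least in the plane?

**Denser networks in general metrics.** Is width $n^{1+o(1)}/\sqrt M$ attainable for every $n\le M\le n^2$?

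**Construction time.** Can the network of Theorem 11 be found in polynomial time? Our proof chooses the samples from among all obstructions of $G_0$.

**Bounded horizon.** What is the loss when $T$ is fixed and $n$ grows?
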